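\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\cR{\mathcal{R}}
\def\cO{\mathcal{O}}
\def\cA{\mathcal{A}}
\def\vt{\vartheta}
\def\dd{{\rm d}}
\def\I{{\rm I}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Hidden Ornstein-Uhlenbeck Process and Higher Order Efficiency of Adaptive Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an ergodic partially observed linear system of arbitrary dimension
whose coefficients depend on an unknown parameter. The known efficiency results
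for adaptive Kalman-Bucy filters describe the term of order $1/t$ in the mean
square error. We find the next term of the minimax risk. It is given by the
principal Dirichlet eigenvalue of an explicit elliptic operator, and it is
attained by an explicit recurrent filter of fixed dimension. In the basic scalar
models, substituting the MLE in the Kalman-Bucy filter does not attain it, even
after a smooth bias correction. We also show that for every $N$ a recurrent
filter of fixed dimension attains the exact minimax risk up to $O(t^{-N})$.
\end{abstract}

\section{Introduction}

Let an observed process $X$ and a hidden ergodic Ornstein-Uhlenbeck process $Y$
satisfy
\begin{align}
\label{1}
\dd X_t&=f(\vt)\,Y_t\,\dd t+\sigma\,\dd W_t,&& X_0=0,\qquad 0\le t\le T,\\
\label{2}
\dd Y_t&=-a(\vt)\,Y_t\,\dd t+b(\vt)\,\dd V_t,&& Y_0\sim{\cal N}(0,\gamma_0(\vt)).
\end{align}
Both $X_t$ and $Y_t\in\RR^n$ are vectors. The Wiener processes $W,V$ and the
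vector $Y_0$ are independent. The matrix functions $f,a,b,\gamma_0$ and the
invertible matrix $\sigma$ are known, while $\vt\in\Theta\subset\RR^d$ is not.
Passing to $\sigma^{-1}X$ and $\sigma^{-1}f$, we take $\sigma$ to be the identity.

The conditional mean $m(\vt,t)$ and covariance $\gamma(\vt,t)$ of $Y_t$ given
$X^t=(X_s,\,s\le t)$ solve the Kalman-Bucy equations \cite{KB61}, \cite{LS01}
\begin{align}
\label{3}
\dd m&=-\bigl[a+\gamma f^\top f\bigr]m\,\dd t+\gamma f^\top\dd X_t,&& m(\vt,0)=0,\\
\label{4}
\partial_t\gamma&=-a\gamma-\gamma a^\top-\gamma f^\top f\gamma+bb^\top,&&
\gamma(\vt,0)=\gamma_0(\vt).
\end{align}
An adaptive filter is an estimator $\bar m=\bar m_t(X^t)$ of the random vector
$m(\vt,t)$. Its risk
\[
\cR_t(\bar m,\vt)=\Ex_\vt|\bar m_t-m(\vt,t)|^2
=\Ex_\vt|\bar m_t-Y_t|^2-{\rm tr}\,\gamma(\vt,t)
\]
is the price paid for not knowing $\vt$.

Our starting point is the work of Kutoyants \cite[Theorems 3--5]{Kut23}. For a
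scalar system with $d=1$ and $t=vT$, $v\in(0,1]$, he obtained the bound
\begin{equation}
\label{5}
\lim_{\nu\to0}\liminf_{T\to\infty}\sup_{|\vt-\vt_0|\le\nu}t\,\cR_t(\bar m,\vt)\ge S(\vt_0)
\end{equation}
and a recurrent filter attaining it. The function $S$ is recalled in \eqref{SG}.
That filter is built from a One-step MLE-process after a learning interval of
length $T^\delta$, $\delta\in(1/2,1)$. Results of the same first order type are
available for hidden autoregressions \cite{Kut23b} and for systems with small
noise \cite{Kut22}, \cite{Kut25}. Parameter estimation in more general ergodic
linear systems is treated in \cite{Kur23}, \cite{GG26}, and regret rates for
learning a Kalman filter in \cite{TP20}, \cite{Ye26}. As far as we know, no term
beyond the first has been found in the minimax risk of adaptive filtering.

We obtain the following results for the vector system \eqref{1}--\eqref{2}.
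For any Lipschitz domain $D$ with $\bar D\subset\Theta$,
\begin{equation}
\label{6}
\inf_{\bar m}\sup_{\vt\in D}\Bigl[\cR_t(\bar m,\vt)-\frac{S(\vt)}{t}\Bigr]
=-\frac{\lambda(D)}{t^2}+o(t^{-2}),
\end{equation}
where $\lambda(D)$ is the principal Dirichlet eigenvalue of an explicit
Schr\"odinger operator. An explicit recurrent filter attains \eqref{6} uniformly
in $t\in[T^\delta,T]$, and $\delta>0$ can be arbitrarily small
(Theorems \ref{T1}--\ref{T3}). For the uncentered criterion of \eqref{5}, with
$d=1$, fixed $\nu$ and $\dot S\ne0$, the correction has order $t^{-1/3}$, and we
find its constant (Theorem \ref{T4}). Finally, for every $N$, any filter is
matched up to $O(t^{-N})$, at all $\vt$ simultaneously, by a function of one
recurrent statistic of fixed dimension (Theorem \ref{T5}). This gives efficiency
of any prescribed order, although beyond the second order the function is not in
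closed form. We require infinitely differentiable coefficients, where
\cite{Kut23} requires two derivatives. All five concrete models of that paper
are covered.

The link between second order minimax risks and Dirichlet eigenvalues is due to
Levit \cite{Lev80}, \cite{Lev85} and Bickel \cite{Bic81}, who estimated a
parameter from independent observations. Elliptic operators also govern the
second order risk of predictive densities \cite{Kom06}, \cite{Asl06} and of
Bayesian spectral densities \cite{TK05}. Improving a plug-in rule by a shift
orthogonal to the model is an idea of Komaki \cite{Kom96}. In filtering, the
target is itself random and is correlated with the likelihood. This dependence
has no effect on \eqref{5}, but it contributes a separate term to the operator
in \eqref{6}.

We modify the program of \cite{Kut23} as follows.
{\it
\begin{enumerate}
\item Compute a moment estimator $\bar\vt$ on $[0,\tau]$, where $\tau=T^\delta$.
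\item Propagate the filter, the log-likelihood and finitely many of their
derivatives at the single point $\bar\vt$, and obtain from them a Multi-step
MLE-process.
\item Evaluate the Taylor polynomial of the filter at this estimator and add a
correction of order $1/t$.
\item Compare the risk with that of all other filters.
\end{enumerate}
}
The learning interval has to be included in the likelihood, since replacing
$S/t$ by $S/(t-\tau)$ already costs much more than $t^{-2}$.

\section{Auxiliary results}

{\bf Conditions and notation}

A matrix is called {\it stable} if its eigenvalues have positive real parts.
{\it Smooth} means infinitely differentiable. Let $\Pi(\vt)$ solve
$a\Pi+\Pi a^\top=bb^\top$, and put $\Psi(\vt,s)=f(s+a)^{-1}\Pi f^\top$ for $s>0$.
This is the Laplace transform of the stationary covariance function of $fY$.
The following conditions are assumed throughout the paper.
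\begin{description}
\item[$\cA_1$.] The set $\Theta$ is bounded, open and convex. In a neighbourhood
of $\bar\Theta$ the functions $f,a,b,\gamma_0$ are smooth, $a$ is stable and
$\gamma_0\ge0$.
\item[$\cA_2$.] The map $\vt\mapsto\Psi(\vt,\cdot)$ is one-to-one on $\bar\Theta$,
and its $d$ partial derivatives are linearly independent at each point of
$\bar\Theta$.
\item[$\cA_3$.] The matrices $\I(\vt)$ and $G(\vt)$, defined in \eqref{Ik} and
\eqref{SG}, are positive definite on $\bar\Theta$.
\end{description}

Repeated indices are summed from $1$ to $d$. Lower indices $i,j,k,l$ on
$m,M,\ell,\omega$ denote derivatives in the parameter, as does a dot when $d=1$.
Omitted arguments are $(\vt,t)$, where $\vt$ is the true value. We write
$\xi=\cO(\varepsilon)$ if each moment $\Ex_\vt|\xi/\varepsilon|^k$, $k\ge1$, is
bounded uniformly in the parameters and in $t\ge1$. By H\"older's inequality these
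symbols can be multiplied.

{\bf Solution of Riccati equation}

Put $F=f^\top f$. We use the following classical fact \cite{Kuc72}. If $a$ is
stable, then each of the equations
\[
a\gamma_*+\gamma_*a^\top+\gamma_*F\gamma_*=bb^\top,\qquad
a^\top z+za+zbb^\top z=F
\]
has a unique nonnegative definite solution, and $r=a+\gamma_*F$ is stable. The
map $x\mapsto rx+xr^\top$ is then invertible, so $\gamma_*(\vt)$ is smooth by the
implicit function theorem.

\begin{lemma}
\label{L1}
Each derivative in $\vt$ of $\gamma(\vt,t)-\gamma_*(\vt)$, including that of order
zero, is $O(e^{-ct})$ uniformly on $\bar\Theta$, for some $c>0$.
\end{lemma}
\begin{proof}
Let $H_t=\int_0^te^{-r^\top s}Fe^{-rs}\dd s$. Substitution in
$r^\top H_\infty+H_\infty r=F$ shows that $H_\infty=z(1+\gamma_*z)^{-1}$. Hence the
eigenvalues of $\gamma_*H_\infty$ lie in $[0,1)$. Since $H_t\le H_\infty$, we get
$H_t^{1/2}\gamma_*H_t^{1/2}<1$, and therefore
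$\det(1+H_t(\gamma_0-\gamma_*))>0$ on the compact set
$\bar\Theta\times[0,\infty]$. The lemma now follows from the formula
\[
\gamma(\vt,t)-\gamma_*=e^{-rt}(\gamma_0-\gamma_*)
\bigl(1+H_t(\gamma_0-\gamma_*)\bigr)^{-1}e^{-r^\top t},
\]
which is checked by differentiation in $t$.
\end{proof}

{\bf Stationary representations}

Under $\Pb_\vt$ we have $\dd X_t=M(\vt,t)\dd t+\dd\bar W_t$, where $M=fm$ and
$\bar W$ is the innovation Wiener process. The law of $X^t$ has density
$e^{\ell(\vt,t)}$ with respect to the Wiener measure \cite[Chapter 7]{LS01}, where
\begin{equation}
\label{ell}
\ell(\theta,t)=\int_0^t\la M(\theta,s),\dd X_s\ra-\frac12\int_0^t|M(\theta,s)|^2\dd s .
\end{equation}
The process $m-\gamma f^\top X$ solves a linear ordinary differential equation,
and $f\gamma f^\top$ is symmetric. So integration by parts and It\^o's formula for
$X^\top f\gamma f^\top X$ remove the stochastic integral from \eqref{ell} and from
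its formal derivatives in $\theta$. Thus $m(\theta,t)$ and $\ell(\theta,t)$ are
defined for every continuous path and are smooth in $\theta$. Their derivatives
satisfy the differentiated equations, and a random $\theta$ can be substituted in
them.

Define $x_j$ by $\dd x_j=-jx_j\dd t+\dd X_t$, $x_j(0)=0$, for $j=1,\dots,2n$. Fix
$\vt,\theta\in\bar\Theta$. Let the vector $\zeta_t$ consist of $m(\vt,t)$, all
$x_j(t)$, and $m(\theta,t)$ with its derivatives up to some fixed order. Then
\[
\dd\zeta_t=-A_t\zeta_t\,\dd t+B_t\,\dd\bar W_t,\qquad\zeta_0=0 .
\]
By Lemma \ref{L1}, $A_t$ and $B_t$ converge exponentially to limits $A$ and $B$,
which are smooth in $(\vt,\theta)$. The matrix $A$ is block triangular with
diagonal blocks $a(\vt)$, $j$ and $r(\theta)$, so it is stable. By compactness and
Gronwall's lemma, the transition matrix of this system is $O(e^{-c(t-s)})$
uniformly. The covariance of $\zeta_t$ tends to the solution $\Sigma$ of
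$A\Sigma+\Sigma A^\top=BB^\top$.

We write $\Ex_*$ for expectation under the limit law ${\cal N}(0,\Sigma)$. A
{\it centered functional} is a process
\[
Z_t=\int_0^t\la\Gamma\zeta_s,\dd\bar W_s\ra+\int_0^t\bigl(\chi(\zeta_s)-\Ex_*\chi\bigr)\dd s,
\]
where the matrix $\Gamma$ and the quadratic form $\chi$ depend continuously on
$(\vt,\theta)$.

\begin{lemma}
\label{L2}
Let $Z,Z^1,\dots,Z^k$, $k\ge0$, be centered functionals and let $\chi$ be a
quadratic form. Uniformly in $(\vt,\theta)$ the following hold.
\begin{enumerate}
\item $\zeta_t=\cO(1)$ and $Z_t=\cO(\sqrt t)$.
\item Up to $O(e^{-ct})$, the moment $\Ex_\vt[\chi(\zeta_t)Z^1_t\cdots Z^k_t]$ is a
polynomial in $t$ of degree at most $k/2$, with coefficients continuous in
$(\vt,\theta)$. The same is true without the factor $\chi$.
\item $\Ex_\vt[\chi(\zeta_t)Z^1_tZ^2_t]=\Ex_*\chi\;\Ex_\vt[Z^1_tZ^2_t]+O(1)$.
\end{enumerate}
\end{lemma}
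\begin{proof}
The vector $\zeta_t$ is centered Gaussian with bounded covariance. Write
$\chi(\zeta)=\zeta^\top(A^\top H+HA)\zeta$ with symmetric $H$. Then
$\Ex_*\chi={\rm tr}(HBB^\top)$, and It\^o's formula gives
\[
\int_0^t\bigl(\chi(\zeta_s)-\Ex_*\chi\bigr)\dd s
=2\int_0^t\zeta_s^\top HB_s\,\dd\bar W_s+\cO(1).
\]
The Burkholder inequality proves the first claim.

Call a continuous function of $(\vt,\theta,t)$ {\it regular} if it is a polynomial
in $t$ with continuous coefficients plus a uniformly exponentially small term.
Sums, products and integrals over $[0,t]$ of regular functions are regular.
Suppose that $y'=-\tilde A_ty+g$ and $y(0)=0$, where $g$ is regular and
$\tilde A_t$ converges exponentially to a stable matrix $\tilde A$. Then $y$ is
regular too. Indeed, if $g_0$ is the polynomial part of $g$, then
$y-\sum_{i\ge0}(-1)^i\tilde A^{-i-1}g_0^{(i)}$ solves the same equation with an
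exponentially small free term.

Now take $y=\Ex_\vt[\zeta_t^{\otimes j}Z_t^1\cdots Z_t^k]$. For $j\ge1$, It\^o's
formula gives an equation of this type, in which $\tilde A_t$ is the Kronecker sum
of $j$ copies of $A_t$. For $j=0$ it gives $y'=g$. In both cases $g$ is a linear
combination, with bounded regular coefficients, of the moment with indices
$(j-2,k)$ and of moments with fewer than $k$ functionals. Induction on $k$, and on
$j$ for fixed $k$, shows that $y$ is regular. The bound on the degree follows from
the first claim.

Finally, let $\Ex_\vt[Z_t^1Z_t^2]=Jt+O(1)$ and
$y=\Ex_\vt[\zeta_t\zeta_t^\top Z_t^1Z_t^2]=y_1t+O(1)$. Moments with at most one
functional are bounded, so the equation for $y$ reads
$y'=t(JBB^\top-Ay_1-y_1A^\top)+O(1)$. As $y=O(t)$, the bracket vanishes. Hence
$y_1=J\Sigma$.
\end{proof}

{\bf Derivatives of the likelihood}

Under $\Pb_\vt$,
\[
\ell(\theta,t)-\ell(\vt,t)=\int_0^t\la M(\theta,s)-M(\vt,s),\dd\bar W_s\ra
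-\frac12\int_0^t|M(\theta,s)-M(\vt,s)|^2\dd s .
\]
So each derivative of $\ell$ in $\theta$ is a centered functional plus $t$ times a
smooth function of $(\vt,\theta)$. Lemma \ref{L2} and the Sobolev inequality
$\sup|g|^k\le C\int_\Theta(|g|^k+|\nabla g|^k)\dd\theta$, $k>d$, give
\begin{equation}
\label{sup}
\sup_{\theta\in\bar\Theta}|\partial^\alpha m(\theta,t)|=\cO(1),\qquad
\sup_{\theta\in\bar\Theta}|\partial^\alpha\nabla\ell(\theta,t)|=\cO(t)
\end{equation}
for every multi-index $\alpha$. At $\theta=\vt$ we write
\begin{equation}
\label{Z}
\ell_i=Z_i,\quad\ell_{ij}=-t\,\I_{ij}+Z_{ij},\quad
\ell_{ijk}=t\kappa_{ijk}+Z_{ijk},\quad\ell_{ijkl}=t\kappa_{ijkl}+Z_{ijkl},
\end{equation}
where all the $Z$'s are centered functionals. In particular,
\begin{equation}
\label{Ik}
\I_{ij}=\Ex_*\la M_i,M_j\ra,\qquad
\kappa_{ijk}=-\Ex_*\bigl[\la M_{ij},M_k\ra+\la M_{ik},M_j\ra+\la M_{jk},M_i\ra\bigr],
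\end{equation}
and $\Ex_\vt Z_iZ_j=t\,\I_{ij}+O(1)$. Let $(\I^{ij})$ be the inverse of the Fisher
information matrix $\I=(\I_{ij})$. Introduce the random vectors
\[
v^i=\I^{ij}m_j,\qquad w_{ij}=\tfrac12\bigl(m_{ij}+\kappa_{ijk}v^k\bigr),\qquad
w=\I^{ij}w_{ij},
\]
and the smooth functions
\begin{equation}
\label{SG}
S(\vt)=\Ex_*\la m_i,v^i\ra,\qquad G^{ij}(\vt)=\Ex_*\la v^i,v^j\ra .
\end{equation}
By Lemma \ref{L2}, the limits
\[
J_{ik,jl}(\vt)=\lim_{t\to\infty}t^{-1}\Ex_\vt Z_{ik}Z_{jl},\qquad
K(\vt)=\lim_{t\to\infty}\Ex_\vt\bigl[Z_{ij}\la v^i,v^j\ra\bigr]
\]
exist and are continuous. The potential of our Schr\"odinger operator is the
continuous function
\begin{equation}
\label{U}
U(\vt)=\partial_i\partial_jG^{ij}+\I^{kl}J_{ik,jl}\,G^{ij}
-2\,\I^{ik}\I^{jl}\,\Ex_*\la w_{ij},w_{kl}\ra+K .
\end{equation}
The term $K$ accounts for the initial law and for the correlation between the
observed information and the current state of the filter.

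{\bf Scalar system}

Here $r=(a^2+f^2b^2)^{1/2}$ and $\Psi(\vt,s)=(r^2-a^2)/(2a(s+a))$. For $d=1$, the
function $S$ is the constant $K_1^2+K_2^2+2R_{1,2}$ of \cite[Theorem 3]{Kut23}.
The five models of that paper are $\vt=f$, $a$, $b$, $(a,b)$ and $(a,f)$, with
positive coefficients separated from zero.

In the steady state, $M$ and $m$ are obtained from $\dd X$ through the transfer
functions $(r-a)/(s+r)$ and $g/(s+r)$, where $g=(r-a)/f$. Since $W$ is independent
of $Y$, a linear combination of their derivatives has zero $\Ex_*$-norm only if
its transfer function vanishes. In each of the five models the map
$\vt\mapsto(a,r)$ is one-to-one and has rank $d$, which gives $\cA_2$ and $\I>0$.
Moreover, $\nabla r\ne0$ and the map $\vt\mapsto(g,r)$ has rank $d$. For
$\vt=(a,f)$ this is seen from $g=b\sqrt{(r-a)/(r+a)}$. Hence $G>0$, and all our
conditions hold.

\section{Method of moments estimator}

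Fix $\delta\in(0,1)$ and let $\tau=T^\delta$, $T\ge1$. Put
\[
\hat\Psi=\Bigl(\frac1\tau\int_0^\tau\dd X_s\,x_j(s)^\top\Bigr)_{j=1}^{2n},\qquad
\Psi(\theta)=\bigl(\Psi(\theta,j)\bigr)_{j=1}^{2n}.
\]
The preliminary estimator $\bar\vt$ is a measurable minimizer of
$|\hat\Psi-\Psi(\theta)|$ over $\bar\Theta$.

\begin{proposition}
\label{P1}
Uniformly in $\vt\in\bar\Theta$ we have $\bar\vt-\vt=\cO(\tau^{-1/2})$.
\end{proposition}
\begin{proof}
As $t\to\infty$,
\[
\Ex_\vt\bigl[M(\vt,t)x_j(t)^\top\bigr]=\Ex_\vt\bigl[fY_t\,x_j(t)^\top\bigr]
=\int_0^te^{-j(t-s)}f\,\Ex_\vt[Y_tY_s^\top]f^\top\dd s\longrightarrow\Psi(\vt,j).
\]
So the entries of $\tau(\hat\Psi-\Psi(\vt))$ are centered functionals, and
$\hat\Psi-\Psi(\vt)=\cO(\tau^{-1/2})$.

The entries of $\Psi(\theta,s)-\Psi(\theta',s)$, and of any directional derivative
of $\Psi(\theta,s)$ in $\theta$, are rational in $s$ with numerators of degree less
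than $2n$. If they vanish at $s=1,\dots,2n$, they vanish identically. By $\cA_2$,
the map $\Psi(\theta)$ is therefore one-to-one and has rank $d$. Compactness gives
$|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$ on $\bar\Theta$. Hence
$c|\bar\vt-\vt|\le2|\hat\Psi-\Psi(\vt)|$.
\end{proof}

\section{Multi-step MLE-process}

Fix an integer $q\ge4/\delta$ and consider the statistic
\[
\Xi_t=\bigl(\bar\vt,\ \partial^\alpha\gamma(\bar\vt,t),\ \partial^\alpha m(\bar\vt,t),\
\partial^\alpha\ell(\bar\vt,t);\ |\alpha|\le q\bigr),\qquad\tau\le t\le T .
\]
Its dimension does not depend on $T$. The value $\Xi_\tau$ is computed from the
stored record $X^\tau$, as are the initial values in \cite{Kut23}. For $t>\tau$,
the process $\Xi_t$ solves the closed system of recurrent equations obtained by
differentiating \eqref{3}, \eqref{4} and \eqref{ell}. No further observations need
to be stored.

Let $m^\circ(\theta,t)$ and $\ell^\circ(\theta,t)$ be the Taylor polynomials of
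degree $q$ of $m(\cdot,t)$ and $\ell(\cdot,t)$ at $\bar\vt$. They are determined by
$\Xi_t$. Denote by ${\rm pr}$ the Euclidean projection on $\bar\Theta$, and define
\begin{equation}
\label{ms}
\theta^{(0)}=\bar\vt,\qquad
\theta^{(k+1)}={\rm pr}\Bigl(\theta^{(k)}+\frac1t\,\I(\bar\vt)^{-1}\nabla\ell^\circ(\theta^{(k)},t)\Bigr),
\qquad\vt_t^\star=\theta^{(q)} .
\end{equation}
Repeating Le Cam's scoring step to gain accuracy is a known device, see
\cite{Rob88}, \cite{Kut17}. Here all the steps use the same statistic $\Xi_t$.

Define the vectors $\Delta_1,\Delta_2,\Delta_3$ by
\begin{align*}
\I_{ij}\Delta_1^j&=\frac{Z_i}{t},\qquad\qquad
\I_{ij}\Delta_2^j=\frac{Z_{ij}}{t}\Delta_1^j+\frac12\kappa_{ijk}\Delta_1^j\Delta_1^k,\\
\I_{ij}\Delta_3^j&=\frac{Z_{ij}}{t}\Delta_2^j+\kappa_{ijk}\Delta_1^j\Delta_2^k
+\frac{Z_{ijk}}{2t}\Delta_1^j\Delta_1^k+\frac16\kappa_{ijkl}\Delta_1^j\Delta_1^k\Delta_1^l .
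\end{align*}
Lemma \ref{L2} gives $\Delta_k=\cO(t^{-k/2})$. All estimates involving
$\vt^\star_t$ are understood to be uniform in $T\ge1$, $t\in[\tau,T]$ and $\vt$ in a
compact subset of $\Theta$.

\begin{proposition}
\label{P2}
We have $\vt_t^\star=\vt+\Delta_1+\Delta_2+\Delta_3+\cO(t^{-2})$.
\end{proposition}
\begin{proof}
Put $\Delta=\Delta_1+\Delta_2+\Delta_3$ and $\theta^\dagger={\rm pr}(\vt+\Delta)$.
The projection acts only if $|\Delta|\ge{\rm dist}(\vt,\partial\Theta)$. Hence
$|\theta^\dagger-\vt-\Delta|\le C|\Delta|^4=\cO(t^{-2})$. By Taylor's formula,
\eqref{sup} and \eqref{Z},
\[
\frac{\ell_i(\theta^\dagger,t)}{t}=\frac{Z_i}{t}+\Bigl(\frac{Z_{ij}}{t}-\I_{ij}\Bigr)\Delta^j
+\frac12\Bigl(\kappa_{ijk}+\frac{Z_{ijk}}{t}\Bigr)\Delta^j\Delta^k
+\frac16\kappa_{ijkl}\Delta^j\Delta^k\Delta^l+\cO(t^{-2}).
\]
The terms of orders $t^{-1/2}$, $t^{-1}$ and $t^{-3/2}$ cancel by the choice of
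$\Delta$. Thus $t^{-1}\nabla\ell(\theta^\dagger,t)=\cO(t^{-2})$.

Let $\varepsilon=\tau^{-1/2}$, so that $t^{-1/2}\le\varepsilon$ and
$\varepsilon^q\le t^{-2}$. We show by induction that
\[
\theta^{(k)}-\theta^\dagger=\cO(\varepsilon^{k+1}+t^{-2}).
\]
For $k=0$ this follows from Proposition \ref{P1}. If it holds for $k$, then the
points $\theta^{(k)},\theta^\dagger,\bar\vt,\vt$ are within $\cO(\varepsilon)$ of each
other. By \eqref{sup}, replacing $\ell^\circ$ by $\ell$ in \eqref{ms} causes an error
$\cO(\varepsilon^q)$. By \eqref{sup} and \eqref{Z}, we have
$t^{-1}\nabla^2\ell=-\I(\bar\vt)+\cO(\varepsilon)$ uniformly on the segment
$[\theta^\dagger,\theta^{(k)}]$. The projection fixes $\theta^\dagger$ and does not
increase distances, so
\[
|\theta^{(k+1)}-\theta^\dagger|\le\cO(\varepsilon)\,|\theta^{(k)}-\theta^\dagger|+\cO(t^{-2}).
\]
This completes the induction, and $k=q$ gives the result.
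\end{proof}

\begin{remark}
\label{R1}
Suppose that the MLE satisfies $\hat\vt_t-\vt=\cO(t^{-1/2})$, as it does in the
setting of \cite[Theorem 1]{Kut23}. The gradient $\nabla\ell(\hat\vt_t,t)$ vanishes
unless $\hat\vt_t\in\partial\Theta$, and so the same argument gives
$|\hat\vt_t-\theta^\dagger|\le\cO(t^{-1/2})|\hat\vt_t-\theta^\dagger|+\cO(t^{-2})$.
Using this three times we obtain $\hat\vt_t=\vt^\star_t+\cO(t^{-2})$.
\end{remark}

\section{Adaptive filter}

Choose a smooth vector field $p=(p_1,\dots,p_d)$ on $\bar\Theta$. The proposed
filter is the following function of $(t,\Xi_t)$:
\begin{equation}
\label{filter}
m_t^\star=\Bigl[m^\circ+\frac1t\Bigl(\frac12\,\I^{ij}m^\circ_{ij}
+\bigl(p_k+\tfrac12\I^{ij}\kappa_{ijk}\bigr)\I^{kl}m^\circ_l\Bigr)\Bigr]_{\theta=\vt_t^\star},
\qquad\tau\le t\le T .
\end{equation}
Let $w^\perp$ be the component of $w$ orthogonal to $v^1,\dots,v^d$ for the scalar
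product $\Ex_*\la\cdot,\cdot\ra$. Introduce the functions
\[
\rho_p(\vt)=U+G^{ij}p_ip_j+2\,\partial_i\bigl(G^{ij}p_j\bigr),\qquad
\Lambda(\vt)=\Ex_*|w^\perp|^2 .
\]

\begin{theorem}
\label{T1}
Uniformly in $t\in[\tau,T]$ and on compact subsets of $\Theta$,
\begin{equation}
\label{risk}
\cR_t(m^\star,\vt)=\frac{S(\vt)}{t}+\frac{\rho_p(\vt)}{t^2}+O(t^{-5/2}).
\end{equation}
Moreover, let $\check\vt_t=\vt_t^\star+t^{-1}c(\vt^\star_t)+\cO(t^{-2})$ be an
estimator with values in $\bar\Theta$, where $c$ is a smooth vector field. Then
there is a smooth $p$ such that the plug-in filter $m(\check\vt_t,t)$ has risk
\begin{equation}
\label{plug}
\frac{S(\vt)}{t}+\frac{\rho_p(\vt)+\Lambda(\vt)}{t^2}+O(t^{-5/2}).
\end{equation}
\end{theorem}

Both this theorem and the lower bound will be derived from one identity. Put
\[
P_k=Z_{kl}v^l,\qquad Q_k=w_{kl}\,\I^{lj}Z_j,\qquad
h^i=\frac{v^i}{t}+\frac{\I^{ik}(P_k+Q_k)}{t^2}.
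\]
By \eqref{Z}, these vectors are functions of $(\vt,X^t)$ which are smooth in $\vt$.
For $\omega\in C_0^\infty(\Theta)$ let
\[
\psi=\omega\,(\partial_ih^i+\ell_ih^i)+2\omega_ih^i,\qquad
C(\omega)=\int\bigl(\omega^2+|\nabla\omega|^2+|\omega|\,|\nabla^2\omega|\bigr)\dd\vt .
\]

\begin{proposition}
\label{P3}
For any estimator $\bar m$ and any $t\ge1$,
\begin{align*}
\int\omega^2\,\cR_t(\bar m,\vt)\,\dd\vt
&=\int\Bigl[\Bigl(\frac St+\frac U{t^2}\Bigr)\omega^2-\frac4{t^2}G^{ij}\omega_i\omega_j\Bigr]\dd\vt\\
&\quad+\int\Ex_\vt\bigl|\omega(\bar m_t-m)-\psi\bigr|^2\dd\vt+C(\omega)\,O(t^{-5/2}).
\end{align*}
The constant in $O(\cdot)$ depends neither on $\bar m$ nor on $\omega$.
\end{proposition}
\begin{proof}
We combine the integration by parts behind the van Trees inequality \cite{GL95}
with the weighted Bochner identity. Assume that the left side is finite, since
otherwise both sides are infinite.

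Fix a path $X^t$ and put $\varrho=\omega^2e^\ell$. Then
$\partial_i(\varrho h^i)=\omega\psi e^\ell$. As $\bar m_t$ does not depend on $\vt$,
\begin{equation}
\label{ibp}
\int\la\omega(\bar m_t-m),\psi\ra e^\ell\dd\vt=\int\omega^2\la m_i,h^i\ra e^\ell\dd\vt .
\end{equation}
Where $\omega\ne0$, differentiation gives
\begin{align*}
&\partial_i\bigl\{\la h^i,\partial_j(\varrho h^j)\ra-\varrho\la h^j,\partial_jh^i\ra\bigr\}\\
&\qquad=e^\ell\Bigl\{|\psi|^2+\bigl[\omega^2\ell_{ij}+\partial_i\partial_j(\omega^2)-4\omega_i\omega_j\bigr]
\la h^i,h^j\ra-\omega^2\la\partial_jh^i,\partial_ih^j\ra\Bigr\},
\end{align*}
the square bracket being $\omega^2\partial_i\partial_j\ln\varrho$. By continuity
this holds everywhere, so the right side has zero integral in $\vt$. We combine
this with \eqref{ibp} and integrate over paths with respect to the Wiener measure.
Fubini's theorem applies by Lemma \ref{L2} and the Cauchy-Schwarz inequality. The
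result is the exact equality
\begin{align}
\label{exact}
\int\omega^2\cR_t\,\dd\vt&=\int\Ex_\vt|\omega(\bar m_t-m)-\psi|^2\dd\vt\nonumber\\
&\quad+\int\Bigl\{\omega^2\,\Ex_\vt\Phi
+\bigl[\partial_i\partial_j(\omega^2)-4\omega_i\omega_j\bigr]\Ex_\vt\la h^i,h^j\ra\Bigr\}\dd\vt,
\end{align}
where $\Phi=2\la m_i,h^i\ra+\ell_{ij}\la h^i,h^j\ra-\la\partial_jh^i,\partial_ih^j\ra$.

It remains to expand the second line. Clearly
$\Ex_\vt\la h^i,h^j\ra=t^{-2}G^{ij}+O(t^{-5/2})$. From \eqref{Z} we find
\begin{gather*}
\partial_jv^i=\I^{ik}\bigl(m_{kj}-(\partial_j\I_{kl})v^l\bigr),\qquad
\partial_jP_k=t\,(\kappa_{jkl}+\partial_j\I_{kl})v^l+\cO(\sqrt t),\\
\partial_jQ_k=-t\,w_{kj}+\cO(\sqrt t).
\end{gather*}
Since $m_{kj}+\kappa_{jkl}v^l=2w_{kj}$, these relations give
\begin{equation}
\label{dh}
\partial_jh^i=t^{-1}\,\I^{ik}w_{kj}+\cO(t^{-3/2}).
\end{equation}
Further,
\begin{align*}
2\la m_i,h^i\ra-t\,\I_{ij}\la h^i,h^j\ra&=t^{-1}\la m_i,v^i\ra-t^{-3}\,\I^{kl}\la P_k+Q_k,P_l+Q_l\ra,\\
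Z_{ij}\la h^i,h^j\ra&=t^{-2}Z_{ij}\la v^i,v^j\ra+2t^{-3}\,\I^{kl}\la P_k,P_l+Q_l\ra+\cO(t^{-5/2}).
\end{align*}
Therefore
\[
\Phi=\frac{\la m_i,v^i\ra}{t}+\frac{Z_{ij}\la v^i,v^j\ra-\I^{ik}\I^{jl}\la w_{ij},w_{kl}\ra}{t^2}
+\frac{\I^{kl}\bigl(\la P_k,P_l\ra-\la Q_k,Q_l\ra\bigr)}{t^3}+\cO(t^{-5/2}).
\]
The third claim of Lemma \ref{L2} yields
\[
\Ex_\vt\la P_k,P_l\ra=tJ_{ik,jl}G^{ij}+O(1),\qquad
\Ex_\vt\la Q_k,Q_l\ra=t\,\I^{ij}\Ex_*\la w_{ki},w_{lj}\ra+O(1).
\]
By the second claim, the expectations of the other two numerators converge
exponentially. Hence
\[
\Ex_\vt\Phi=t^{-1}S+t^{-2}\bigl(U-\partial_i\partial_jG^{ij}\bigr)+O(t^{-5/2}).
\]
We substitute this in \eqref{exact} and integrate
$G^{ij}\partial_i\partial_j(\omega^2)$ by parts twice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{sup}, replacing $m^\circ$ by $m$ in \eqref{filter} causes an error
$\cO(\varepsilon^{q+1}+t^{-1}\varepsilon^{q-1})=\cO(t^{-2})$, where
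$\varepsilon=\tau^{-1/2}$. So both filters in the theorem have the form
\[
\check m_t=m(\vt^\star_t,t)+t^{-1}u(\vt^\star_t,t)+\cO(t^{-2}),
\]
with $u=w+p_iv^i$ and $u=c^im_i$ respectively. In both cases we can write
$u=w+p_iv^i+y$, where $\Ex_*\la y,v^i\ra=0$. In the first case $y=0$. In the second
case $y=-w^\perp$, and the decomposition defines a smooth $p$ because $G>0$.

By Proposition \ref{P2} and Taylor's formula, $\check m_t-m=e_1+e_2+e_3+\cO(t^{-2})$,
where
\begin{gather*}
e_1=m_i\Delta_1^i,\qquad e_2=m_i\Delta_2^i+\tfrac12m_{ij}\Delta_1^i\Delta_1^j+t^{-1}u,\\
e_3=m_i\Delta_3^i+m_{ij}\Delta_1^i\Delta_2^j+\tfrac16m_{ijk}\Delta_1^i\Delta_1^j\Delta_1^k
+t^{-1}\Delta_1^i\,\partial_iu .
\end{gather*}
Each term is a sum of products of an integer power of $t$, a linear function of
$\zeta_t$, and centered functionals. By Lemma \ref{L2}, $\Ex_\vt|e_1+e_2+e_3|^2$ is
a finite sum of integer powers of $t$ with continuous coefficients, up to an
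exponentially small term. It is also $O(1/t)$. Consequently
\[
\cR_t(\check m,\vt)=t^{-1}R_1(\vt)+t^{-2}R_2(\vt)+O(t^{-5/2})
\]
uniformly on compacts, with continuous $R_1,R_2$ that do not depend on $T$.

We identify $R_1$ and $R_2$ by Proposition \ref{P3}. Since $m_i=\I_{ij}v^j$, the
definitions of $h^i$ and $\Delta_2$ give
\[
\ell_ih^i=m_i(\Delta_1^i+\Delta_2^i)+\tfrac12m_{ij}\Delta_1^i\Delta_1^j .
\]
By \eqref{dh}, $\partial_ih^i=t^{-1}w+\cO(t^{-3/2})$. Thus, for fixed $\omega$,
\[
\omega(\check m_t-m)-\psi=t^{-1}\bigl[\omega y+(\omega p_i-2\omega_i)v^i\bigr]+\cO(t^{-3/2}).
\]
Letting $t=T\to\infty$ in Proposition \ref{P3}, we obtain
$\int\omega^2R_1\dd\vt=\int\omega^2S\,\dd\vt$ and
\begin{align*}
\int\omega^2R_2\,\dd\vt
&=\int\Bigl[\omega^2\bigl(U+\Ex_*|y|^2+G^{ij}p_ip_j\bigr)-2G^{ij}p_j\,\partial_i(\omega^2)\Bigr]\dd\vt\\
&=\int\omega^2\bigl(\rho_p+\Ex_*|y|^2\bigr)\dd\vt .
\end{align*}
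As $\omega$ is arbitrary, $R_1=S$ and $R_2=\rho_p+\Ex_*|y|^2$.
\end{proof}

\begin{remark}
\label{R2}
In the five scalar models we have $\Lambda>0$. Indeed, the transfer function of
$w$ contains the term $g\,\I^{ij}\partial_ir\,\partial_jr\,(s+r)^{-3}\ne0$, while
those of the $v^i$ have poles of order at most two. So every plug-in filter
covered by \eqref{plug} is improved at order $t^{-2}$, for all $\vt$, by a filter
\eqref{filter}. In the setting of Remark \ref{R1} this includes the filter
$m(\hat\vt_t,t)$ recomputed with the exact MLE.
\end{remark}

\section{Asymptotic efficiency}

{\bf Efficiency of the second order}

Let $D$ be a connected open set with Lipschitz boundary and $\bar D\subset\Theta$.
Define
\[
\lambda(D)=\inf\Bigl\{\int\bigl(4G^{ij}\omega_i\omega_j-U\omega^2\bigr)\dd\vt\ :\
\omega\in C_0^\infty(D),\ \int\omega^2\dd\vt=1\Bigr\}.
\]
This is the least Dirichlet eigenvalue of $-4\,\partial_i(G^{ij}\partial_j\,\cdot\,)-U$
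in $D$. Put
\[
{\cal E}_t(\bar m)=\sup_{\vt\in D}\ t^2\Bigl[\cR_t(\bar m,\vt)-\frac{S(\vt)}t\Bigr].
\]

\begin{theorem}
\label{T2}
With the infimum taken over all estimators based on $X^t$,
\[
\liminf_{t\to\infty}\ \inf_{\bar m}\ {\cal E}_t(\bar m)\ge-\lambda(D).
\]
\end{theorem}
\begin{proof}
Take $\omega\in C_0^\infty(D)$ with $\int\omega^2\dd\vt=1$, and bound the supremum
from below by the average with density $\omega^2$. Dropping the nonnegative term
in Proposition \ref{P3}, we get
\[
{\cal E}_t(\bar m)\ge\int\bigl(U\omega^2-4G^{ij}\omega_i\omega_j\bigr)\dd\vt-C(\omega)\,O(t^{-1/2}).
\]
Let $t\to\infty$ and then optimize over $\omega$.
\end{proof}

We call a filter $\bar m_t$, $\tau\le t\le T$, {\it second order efficient} on $D$ if
\[
\lim_{T\to\infty}\ \sup_{\tau\le t\le T}\bigl|{\cal E}_t(\bar m)+\lambda(D)\bigr|=0 .
\]

\begin{theorem}
\label{T3}
For each $\epsilon>0$ there is a smooth field $p$ such that the filter
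\eqref{filter} satisfies
\[
{\cal E}_t(m^\star)\le-\lambda(D)+\epsilon+C_\epsilon\,t^{-1/2},\qquad\tau\le t\le T .
\]
If $\epsilon=\epsilon_T\to0$ slowly enough, this filter is second order efficient
on $D$. In particular, \eqref{6} holds.
\end{theorem}
\begin{proof}
Let $D_k$ be the $1/k$-neighbourhood of $D$, with $k$ large. Then
$\lambda(D_k)\uparrow\lambda(D)$. Indeed, since $G>0$, near minimizers for $D_k$ are
bounded in $H^1$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a
function vanishing outside $\bar D$. This function lies in $H_0^1(D)$ because the
boundary is Lipschitz. Lower semicontinuity gives $\lambda(D)\le\lim\lambda(D_k)$,
and the reverse inequality is clear.

Fix $k$ with $\lambda(D_k)\ge\lambda(D)-\epsilon/2$, and a smooth function
$\tilde U$ with $U\le\tilde U\le U+\epsilon/2$ on $\bar\Theta$. A uniformly elliptic
self-adjoint operator with smooth coefficients in a bounded domain has a principal
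Dirichlet eigenfunction which is positive and smooth inside the domain
\cite[Theorem 8.38, Corollary 8.11]{GT}. Thus
\[
4\,\partial_i(G^{ij}\partial_j\varphi)+\tilde U\varphi=-\tilde\lambda\varphi,\qquad
\varphi>0\ \hbox{ in }D_k,\qquad\tilde\lambda\ge\lambda(D)-\epsilon .
\]
Take a smooth $p$ equal to $2\nabla\ln\varphi$ near $\bar D$. On $\bar D$ we have
\[
\rho_p=U+4\varphi^{-1}\partial_i(G^{ij}\partial_j\varphi)\le-\tilde\lambda,
\]
and \eqref{risk} gives the first assertion. For the second, choose $\epsilon_T\to0$
with $C_{\epsilon_T}\tau^{-1/2}\to0$ and use Theorem \ref{T2}.
\end{proof}

The bound \eqref{5} and its attainment follow from Theorem \ref{T2}, \eqref{risk}
and the continuity of $S$. By \eqref{plug} and Theorem \ref{T2}, the plug-in
filters of Theorem \ref{T1} miss the value $-\lambda(D)$ by at least
$\min_{\bar D}\Lambda$.

{\bf Unknown parameter $b$}

Consider the scalar system with $a$ known, $f=1$ and $\gamma_0=\gamma_*$. For other
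known values of $f$ and $\sigma$, all risks are multiplied by $\sigma^2/f^2$. We use
$r=(a^2+b^2)^{1/2}$ as the parameter and take $D=(r_1,r_2)$, $r_1>a$. The transfer
function from $\dd\bar W$ to $\dd X$ is $(s+r)/(s+a)$. Hence $\dot m=\xi$ and
$\ddot m=-2\eta$, where
\[
\dd\xi=-r\xi\,\dd t+\dd\bar W_t,\qquad\dd\eta=(\xi-r\eta)\,\dd t,\qquad\xi_0=\eta_0=0 .
\]
We have $\Ex_*\xi^2=1/(2r)$, $\Ex_*\xi\eta=1/(4r^2)$ and $\Ex_*\eta^2=1/(4r^3)$. So
\[
\I=\frac1{2r},\quad S=1,\quad G=2r,\quad\kappa_{111}=\frac3{2r^2},\quad
w_{11}=\frac{3\xi}{2r}-\eta,\quad\Ex_*w_{11}^2=\frac5{8r^3},\quad\Lambda=\frac1{2r}.
\]
It\^o's formula gives
\[
Z_{11}=\frac{\xi_t^2}{2r}-\int_0^t\Bigl(2\eta_s+\frac{\xi_s}r\Bigr)\dd\bar W_s,\qquad
\xi_t^2-\Ex_r\xi_t^2=2\int_0^te^{-2r(t-s)}\xi_s\,\dd\bar W_s .
\]
Therefore
\[
J_{11,11}=\frac5{2r^3},\qquad K=4r^2\Bigl(\frac3{8r^3}-\frac1{r^3}\Bigr)=-\frac5{2r},\qquad
U=\frac{10}r-\frac5r-\frac5{2r}=\frac5{2r}.
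\]
Here the term $K$ halves the potential. We conclude that
\[
\inf_{\bar m}\sup_{r_1<r<r_2}\cR_t(\bar m,r)=\frac1t-\frac\lambda{t^2}+o(t^{-2}),
\]
where $\lambda$ is the least eigenvalue of
\[
-8(r\varphi')'-\frac5{2r}\,\varphi=\lambda\varphi,\qquad\varphi(r_1)=\varphi(r_2)=0 .
\]
In the variable $x=\ln r$ the quadratic form is
$\int(8\varphi_x^2-\frac52\varphi^2)\dd x$. So the first order value $1/t$ can be
improved at order $t^{-2}$, uniformly on $D$, if and only if
$r_2/r_1<e^{4\pi/\sqrt5}$.

{\bf The uncentered risk}

When $S$ is not constant, the supremum in \eqref{5} is determined by a boundary
layer. Let $-\mu=-2.338\ldots$ be the largest zero of the Airy function ${\rm Ai}$.
Recall that $\mu$ is the least Dirichlet eigenvalue of $-\dd^2/\dd x^2+x$ on
$(0,\infty)$, and that ${\rm Ai}'(x)/{\rm Ai}(x)\sim-\sqrt x$ as $x\to\infty$.

\begin{theorem}
\label{T4}
Let $d=1$ and $\dot S\ne0$ on $[\vt_0-\nu,\vt_0+\nu]\subset\Theta$. Let $\beta$ be
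the endpoint at which $S$ is larger. Then, as $t\to\infty$,
\[
\inf_{\bar m}\sup_{|\vt-\vt_0|\le\nu}t\,\cR_t(\bar m,\vt)
=S(\beta)-\mu\Bigl(\frac{4G(\beta)\dot S(\beta)^2}{t}\Bigr)^{1/3}+o(t^{-1/3}).
\]
The same holds if the infimum is restricted to the filters \eqref{filter}, with $p$
allowed to depend on $t$.
\end{theorem}
\begin{proof}
We may assume $\dot S>0$. Put $\epsilon=(4G(\beta)/(t\dot S(\beta)))^{1/3}$ and
$x=(\beta-\vt)/\epsilon$. The claimed value is
$S(\beta)-\mu\dot S(\beta)\epsilon+o(\epsilon)$.

For the lower bound take $\omega=\epsilon^{-1/2}\phi(x)$, where
$\phi\in C_0^\infty(0,\infty)$ and $\int\phi^2\dd x=1$. Then $C(\omega)=O(t^{2/3})$,
and Proposition \ref{P3} gives
\[
\sup_{|\vt-\vt_0|\le\nu}t\,\cR_t(\bar m,\vt)\ge
S(\beta)-\dot S(\beta)\,\epsilon\int_0^\infty(\phi'^2+x\phi^2)\,\dd x+o(\epsilon).
\]
The infimum of the integral is $\mu$.

For the upper bound fix $\mu'<\mu<L$. The function
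$g_0(x)=({\rm Ai}'/{\rm Ai})(x-\mu')$ is smooth on $[0,\infty)$ and satisfies
$g_0^2+g_0'=x-\mu'$. Put $g(x)=\chi(x/L)g_0(x)$, where $\chi$ is smooth,
$0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Then
\begin{equation}
\label{g}
g^2+g'\le x-\mu'+CL^{-1/2},\qquad x\ge0,
\end{equation}
for all large $L$, with $C$ independent of $L$. Extend $g$ to a smooth compactly
supported function on $\RR$, and take $p=-2\epsilon^{-1}g(x)$. Its derivatives satisfy
$p^{(k)}=O(t^{(k+1)/3})$.

Let $e=\dot m\Delta_1+\cO(t^{-1})$ be the error of the filter \eqref{filter} with
zero field, and write $v=v^1$. By Proposition \ref{P2} and Taylor's formula, the
error of the filter with field $p$ is
\[
e+t^{-1}\bigl(pv+\dot p\,v\Delta_1+\cO(1)\bigr).
\]
Theorem \ref{T1} and Lemma \ref{L2} give
\[
\Ex_\vt|e|^2=\frac St+O(t^{-2}),\qquad\Ex_\vt\la e,v\ra=O(t^{-1}),\qquad
\Ex_\vt\la e,v\Delta_1\ra=\frac Gt+O(t^{-3/2}).
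\]
Hence, uniformly on the interval,
\[
t\,\cR_t(m^\star,\vt)=S+\frac{G\,(p^2+2\dot p)}{t}+O(t^{-1/2})
=S+\frac{4G\,(g^2+g')}{t\epsilon^2}+O(t^{-1/2}).
\]
For $x\le2L$, by \eqref{g}, this is at most
$S(\beta)-(\mu'-CL^{-1/2})\dot S(\beta)\epsilon+o(\epsilon)$. For $x>2L$ the same bound
holds, because $g=0$ and $S(\vt)\le S(\beta-2L\epsilon)$. Let $L\to\infty$ and then
$\mu'\uparrow\mu$.
\end{proof}

{\bf Efficiency of arbitrary order}

For independent observations, an estimator together with several derivatives of
the log-likelihood is asymptotically sufficient to a higher order, see Michel
\cite{Mic78} and Suzuki \cite{Suz78}. The next theorem applies this idea to a
random target and to the recurrent statistic $\Xi_t$.

\begin{theorem}
\label{T5}
Let $N\ge1$, $L=(d+1)(N+3)$ and $q\ge4(L+1)/\delta$. There is a constant $C$ with the
following property. For all $T\ge1$, $t\in[\tau,T]$ and any estimator
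$\bar m_t(X^t)$, there is an estimator $\tilde m_t$, depending on the observations
only through $\Xi_t$, such that
\[
\cR_t(\tilde m,\vt)\le\cR_t(\bar m,\vt)+Ct^{-N}\qquad\hbox{for all }\vt\in\bar\Theta .
\]
In particular, restricting the infimum in \eqref{6} or in Theorem \ref{T4} to
functions of $\Xi_t$ changes the corresponding minimax value of $\cR_t-S/t$ or
$\cR_t$ by at most $Ct^{-N}$.
\end{theorem}
\begin{proof}
Consider the finite measure $\Qb=\int_\Theta\Pb_\theta\,\dd\theta$ on paths $X^t$ and
the random set $\BB=\{\theta\in\Theta:|\theta-\bar\vt|\le\tau^{-1/4}\}$. Put
\[
\pi(\theta)=\frac{e^{\ell(\theta,t)}}{\int_\Theta e^{\ell(u,t)}\dd u},\qquad
\pi^\circ(\theta)=\frac{{\bf 1}_\BB(\theta)\,e^{\ell^\circ(\theta,t)}}{\int_\BB e^{\ell^\circ(u,t)}\dd u},
\qquad\eta=\sup_\BB\bigl(|\ell-\ell^\circ|+|m-m^\circ|\bigr).
\]
Then $\dd\Pb_\theta=\pi(\theta)\,\dd\Qb$, and $\pi^\circ$ is determined by $\Xi_t$.
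By \eqref{sup} and $\tau\ge t^\delta$, we have
$\eta=\cO(t\tau^{-(q+1)/4})=\cO(t^{-L})$ uniformly on $\bar\Theta$. Comparing both
densities with $\pi$ conditioned on $\BB$, we get
\[
\int_\Theta|\pi-\pi^\circ|\dd\theta\le2\int_{\Theta\setminus\BB}\pi\,\dd\theta
+\min(2,e^{2\eta}-1)\le2\int_{\Theta\setminus\BB}\pi\,\dd\theta+4\eta .
\]
The $\Qb$-integral of $\int_{\Theta\setminus\BB}\pi\,\dd\theta$ equals
$\int_\Theta\Pb_\theta(|\bar\vt-\theta|>\tau^{-1/4})\dd\theta$. This is $O(t^{-L})$ by
Proposition \ref{P1}. Thus
\begin{equation}
\label{tv}
\int\Bigl(\eta+\int_\Theta|\pi-\pi^\circ|\,\dd\theta\Bigr)\dd\Qb\le Ct^{-L}.
\end{equation}

Let $[x]$ denote the projection of $x\in\RR^n$ on the ball of radius $t$ centered at
the origin. Define $\tilde m_t$ as the conditional expectation of $[\bar m_t]$ given
$\Xi_t$ under the normalized measure $\Qb$. For any estimator $\check m$ put
\[
R(\check m,\theta)=\int\bigl|[\check m_t]-[m(\theta,t)]\bigr|^2\pi(\theta)\,\dd\Qb,\qquad
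R^\circ(\check m,\theta)=\int\bigl|[\check m_t]-[m^\circ(\theta,t)]\bigr|^2\pi^\circ(\theta)\,\dd\Qb .
\]
The conditional Jensen inequality gives
$R^\circ(\tilde m,\theta)\le R^\circ(\bar m,\theta)$. On the ball, the squared distance
is at most $4t^2$ and is $4t$-Lipschitz in each argument. So \eqref{tv} implies
$\int_\Theta|R-R^\circ|\dd\theta\le Ct^{2-L}$ for every estimator. Consequently the
function $g=(R(\tilde m,\cdot)-R(\bar m,\cdot))^+$ satisfies
$\int_\Theta g\,\dd\theta\le Ct^{2-L}$.

Next, the $L^1$ distance between $\Pb_\theta$ and $\Pb_{\theta'}$ is at most
$|\theta-\theta'|\sup_u\Ex_u|\nabla\ell(u,t)|$. Together with \eqref{sup}, this shows
that $g$ is Lipschitz with constant $Ct^3$. Take $\vt\in\bar\Theta$ and
$\epsilon=t^{-N-3}$, and average $g$ over the set
$\vt+\epsilon(\Theta-\vt)\subset\Theta$. We obtain
\[
g(\vt)\le Ct^3\epsilon+C\epsilon^{-d}t^{2-L}\le Ct^{-N}.
\]
Finally, $R(\bar m,\vt)\le\cR_t(\bar m,\vt)$, because projection does not increase
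distances. Since $|\tilde m_t|\le t$ and $m=\cO(1)$,
\[
\cR_t(\tilde m,\vt)\le R(\tilde m,\vt)+4\,\Ex_\vt\bigl[|m|^2{\bf 1}_{\{|m|>t\}}\bigr]
\le\cR_t(\bar m,\vt)+Ct^{-N}.\qedhere
\]
\end{proof}

\end{document}
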